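# Oracle results for contrastive learning of over-specified mixtures

Claude

*Autonomous unpublished manuscript*

Consistency proofs for contrastive learning of mixtures either assume that the empirical risk converges uniformly or secure this by making the parameter space compact. We show that the estimator is better without the constraint, although uniform convergence then fails. Suppose that a non-normalised mixture of $K$ polynomial exponential families, such as Gaussians with unknown means and covariances, is fitted to data with $K_0\le K$ components. With probability tending to one, the unconstrained and unpenalised empirical risk minimiser keeps exactly $K_0$ components, and the others degenerate. The retained components agree, up to $o_P(n^{-1/2})$, with those of an oracle who knows $K_0$. They attain the Cramér–Rao bound when the noise ratio tends to infinity at most polynomially fast. Over a compact ball, by contrast, the rate is no better than $n^{-1/4}$. We deduce the same oracle property for maximum likelihood in Gaussian mixtures with a polynomially small variance floor.

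**KEYWORDS**

Contrastive learning, efficiency, order selection, over-specified mixtures, Rademacher complexity

## 1 | INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ from an unknown density $p$ on $\mathcal X\subseteq\mathbb R^m$, and the non-normalised mixture model

$$p_\theta(x)=\sum_{k=1}^K e_{\phi_k}(x),\qquad e_\phi(x)=\exp(\phi^\top f(x)),\qquad \theta=(\phi_1,\dots,\phi_K).$$

The first coordinate of $f:\mathbb R^m\to\mathbb R^D$ is 1, so $\phi_k$ absorbs both a mixing proportion and a normalisation constant. Contrastive learning (Gutmann and Hyvärinen, 2012; Matsuda and Hyvärinen, 2019) avoids computing such constants. One draws an independent sample $Z_1,\dots,Z_N$ from a known noise density $q$, sets $\nu=N/n$, and minimises

$$J_n(\theta)=-\frac1n\Big\{\sum_{i=1}^n\log d(X_i;\theta)+\sum_{j=1}^N\log\big(1-d(Z_j;\theta)\big)\Big\},\qquad d(\cdot\,;\theta)=\frac{p_\theta}{p_\theta+\nu q}.$$

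We write $d=p/(p+\nu q)$ for the optimal discriminator.

The true number of components is seldom known, so $K$ is usually just an upper bound. We ask what the minimiser does in that case, under the following assumptions. Here $|\cdot|$ denotes Euclidean norm or Lebesgue measure, and $B(x,r)$ is a closed ball.

1. $\mathcal X$ is closed, and $|\mathcal X\cap B(x,r)|\ge cr^m$ for some $c>0$ and all $x\in\mathcal X$, $r\le1$.
2. The coordinates of $f$ are linearly independent polynomials of maximal degree $\kappa$. Their span contains $x_1,\dots,x_m$ and $|x|^2$.
3. $p=\sum_{k=1}^{K_0}e_{\phi_k^*}$ with $K_0\le K$. No two terms are proportional, and each $\phi_k^*$ is interior to $\Phi_0=\{\phi:\int_{\mathcal X}e_\phi<\infty\}$.
4. $p/q$ is bounded.
5. $\nu$ has a limit in $(0,\infty]$, and $N\le n^C$ for some $C$.

These cover Gaussian mixtures with spherical, diagonal or full covariances, using Student $t$ noise for example. They also cover truncated Gaussians and polynomial energy models on a box, whose normalisation constants are intractable.

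We are mainly interested in letting each $\phi_k$ range over all of $\mathbb R^D$, or over $\Phi_0$. More generally, call sets $\Phi_n\subseteq\mathbb R^D$ *admissible* if, for large $n$, they contain a fixed neighbourhood of each $\phi_k^*$ and the parameters of the functions

$$t\,e_{\phi_1^*}(x)\exp(-\lambda|x-z|^2),\qquad 0<t\le\log n,\quad |z|\le\log n,\quad 0\le\lambda\le n^{2/m}.\tag{1}$$

Let $\xi=(\phi_1,\dots,\phi_{K_0})$ parametrise the model $p_\xi$ of the correct order. Put $s=\nabla_\xi\log p_\xi|_{\xi=\xi^*}$ and

$$I_n=\int(1-d)\,ss^\top p,\qquad U_n=\frac1{\sqrt n}\Big\{\sum_{i=1}^n(1-d(X_i))s(X_i)-\sum_{j=1}^Nd(Z_j)s(Z_j)\Big\}.$$

**Theorem 1** *Suppose that assumptions 1–5 hold and that $\Phi_n$ is admissible. Let $\hat\theta_n\in\Phi_n^K$ satisfy $J_n(\hat\theta_n)\le\inf_{\Phi_n^K}J_n+o_P(1/n)$. Then the fitted components can be labelled so that, with $\hat\xi_n=(\hat\phi_1,\dots,\hat\phi_{K_0})$, the following hold.*

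*(i) $\sqrt n(\hat\xi_n-\xi^*)=I_n^{-1}U_n+o_P(1)$, and this is asymptotically normal with mean zero.*

*(ii) For every $A>0$, with probability tending to one,*

$$|\hat\phi_k|>(\log n)^A\quad\text{and}\quad\int\min(e_{\hat\phi_k},p)\le\frac{1}{\sqrt n(\log n)^A}\qquad\text{for all }k>K_0.$$

*(iii) If $\nu\to\infty$, then $\int p_{\hat\xi_n}=1+o_P(n^{-1/2})$, and the parameters of $p_{\hat\xi_n}/\int p_{\hat\xi_n}$ are asymptotically efficient in the normalised model with $K_0$ components.*

The expansion in (i) does not involve $K$. Fitting any fixed number of surplus components therefore changes the estimate only by $o_P(n^{-1/2})$. Moreover, $\#\{k:|\hat\phi_k|\le\log n\}$ equals $K_0$ with probability tending to one.

The reason is a competition between two ways of overfitting. Surplus components with moderate parameters can lower $nJ_n$ by at most a power of $\log\log n$. A component which collapses onto a chance cluster of observations lowers it by at least a multiple of $\log n$. Using a component in the first way thus carries an opportunity cost of order $\log n$, which acts like the penalty in the Bayesian information criterion. The collapsed components turn out to be too localised to disturb the rest.

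**Remark** Uniform convergence is false here. Let every component be $\exp(-t|x|^2)$. As $t\to\infty$, the ratio $(J_n-\mathbb EJ_n)/t$ tends to $n^{-1}\sum_i|X_i|^2-\mathbb E|X_1|^2$. Hence $\sup_{\Phi_0^K}|J_n-\mathbb EJ_n|=\infty$ almost surely.

Matsuda and Hyvärinen (2019) proved consistency for $K=K_0$, assuming uniform convergence. Christensen (n.d.) used Rademacher complexity to verify uniform convergence for mixtures of exponential families over compact balls, and called for bounds which dispense with compactness. Riou-Durand and Chopin (2018) likewise keep the estimator in a compact set, and need a nonsingular information matrix for asymptotic normality. Matsuda et al. (2021) propose an information criterion for non-normalised mixtures and point to the singularity of the model as an obstacle.

The likelihood theory of over-specified mixtures is also mostly set on compact spaces. There the rates are slow (Chen, 1995; Ho and Nguyen, 2016), and the limit laws are in general not Gaussian (Le et al., 2026). Known remedies use a penalty (Keribin, 2000; Manole and Khalili, 2021) or a prior which empties the surplus components (Rousseau and Mengersen, 2011). The last of these is the closest in spirit to Theorem 1, which needs neither device. For Gaussian mixtures with unknown variances the likelihood is unbounded, and Tanaka and Takemura (2006) proved univariate consistency under a vanishing variance floor. We obtain efficiency in every dimension under a polynomial floor, with $K_0$ unknown.

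Section 2 gives a localised Rademacher bound and a preliminary rate. Section 3 separates the fitted components by scale, and Section 4 proves Theorem 1. Compact parameter spaces are treated in Section 5 and maximum likelihood in Section 6. Section 7 discusses limitations.

## 2 | RADEMACHER COMPLEXITY WITHOUT COMPACTNESS

Throughout, $n$ is large and $L=\log n$. The letters $c,C$ denote positive constants which depend on neither $n$ nor $\theta$. "With high probability" means with probability tending to one. We write $P(E)=\int_Ep$ and $B_n=\mathcal X\cap B(0,L)$, and fix $B_0=\mathcal X\cap B(x_0,1)$ for some $x_0\in\mathcal X$.

By assumption 3, $\int e^{2\eta|f|}p<\infty$ for some $\eta>0$. Since $|x|^2\le C|f(x)|$,

$$\int_{\mathcal X\setminus B_n}e^{\eta|f|}p\le Ce^{-cL^2}.\tag{2}$$

Give the data the label $y=1$ and the noise the label $y=0$. For a function $\psi(x,y)$, put

$$S\psi=\sum_i\psi(X_i,1)+\sum_j\psi(Z_j,0),\qquad M\psi=\mathbb E\,S\psi.$$

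We have $d\le1-c$ and $Nqd=np(1-d)$. With $\omega=y+(1-y)d$, it follows that $M(\omega\psi)\le2n\int\psi p$ whenever $\psi=\psi(x)\ge0$.

For a function $u>-1$ on $\mathcal X$, define

$$\ell(u)=y\log(1+u)-\log(1+du),\qquad G(u)=S\ell(u),\qquad\|u\|^2=n\int(u^2\wedge1)\,p.$$

The quantity $\|\cdot\|$ makes sense for any measurable function and obeys the triangle inequality. If $u_\theta=p_\theta/p-1$, then $e^{\ell(u_\theta)}$ is the ratio of the probabilities which $d(\cdot\,;\theta)$ and $d$ assign to the label $y$. So $G(u_\theta)$ is the amount by which $\theta$ lowers $nJ_n$ compared with the truth, and we call it the *gain*.

The map $u\mapsto\ell(u)$ increases when $y=1$ and decreases when $y=0$. Its derivatives satisfy

$$|\ell^{(j)}(u)|\le C\omega\quad\text{for }u\ge-\tfrac12,\ j=1,2,3,\tag{3}$$

$$|\ell'(u)|\le\frac p{\nu q}\le Cd\quad\text{for }u>-1,\ y=0.\tag{4}$$

**Definition** A class of functions is *tame* if it is given by a fixed finite list of formulas in $x$, $y$, $d(x)$, the indicator of a non-random set, and finitely many real parameters. The formulas may use arithmetic operations, $\exp$, $\log$, $\max$ and $\min$, and must be continuous in the parameters. The range of the parameters is arbitrary.

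The real exponential field is o-minimal (Wilkie, 1996), and definable families of sets in an o-minimal structure have finite VC dimension (van den Dries, 1998, Chapter 5). Treating $d(x)$ and the indicator as extra coordinates, we see that a tame class is VC-subgraph, with index bounded independently of $n$. Continuity ensures that the suprema below are measurable.

**Lemma 2** *Let $\sigma\ge1$ and $R\ge3$. Suppose that each $\psi$ in a tame class satisfies $M\psi^2\le\sigma^2$ and $|\psi|\le F\le b$, where $MF^2\le R$. Then*

$$\mathbb E\sup_\psi|S\psi-M\psi|\le C\big(\sigma\sqrt{\log R}+b\log R\big).$$

**Proof** This is the local Rademacher bound for VC classes. Apply Chernozhukov et al. (2014, Corollary 5.1) to each of the two samples.

We need a version with a negative offset. Write $[t]$ for $t$ clipped to the interval $[-b,b]$.

**Lemma 3** *Let $b\ge2$ and $R\ge3$. Suppose that each $\Delta$ in a tame class satisfies $M(e^\Delta-1)\le3$ and $|[\Delta]|\le F$, where $MF^2\le R$. Then*

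$$\sup_\Delta\Big\{S[\Delta]+\tfrac12M(e^{\Delta/2}-1)^2\Big\}\le O_P(b\log^3R).$$

**Proof** For all real $t$, the number $e^t-1-[t]$ is at least $(e^{t/2}-1)^2$ and at least $[t]^2/(2b)$. Writing $\sigma_\Delta^2=M[\Delta]^2$, the expression in braces is therefore at most

$$(S-M)[\Delta]+3-\sigma_\Delta^2/(4b).$$

For $0\le j\le\lceil\log_2R\rceil$, let $W_j$ be the supremum of $|(S-M)[\Delta]|$ over $\sigma_\Delta^2\le2^j$, divided by $2^{j/2}\sqrt{\log R}+b\log R$. By Lemma 2, the sum $W=\sum_jW_j$ has mean at most $C\log R$. Every $\Delta$ satisfies

$$(S-M)[\Delta]\le W\big\{(1+2\sigma_\Delta)\sqrt{\log R}+b\log R\big\}.$$

Maximising over $\sigma_\Delta$ gives the result.

A rate of convergence now follows in the usual way for likelihood methods (van de Geer, 2000). Put

$$H(\theta)=n\int\big(\sqrt{d(\cdot\,;\theta)/d}-1\big)^2p.$$

Since $d(\cdot\,;\theta)/d-1=(1-d)u_\theta/(1+du_\theta)$, we have $\|u_\theta\|^2\le CH(\theta)$.

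**Proposition 4** *With high probability, every $\theta\in\mathbb R^{KD}$ with $G(u_\theta)\ge-1$ satisfies $H(\theta)\le L^6$.*

**Proof** Apply Lemma 3 to $\Delta=\ell(u_\theta)$, for which $M(e^\Delta-1)=0$. Take $F=b=2\log(n+N)$ and $R=b^2(n+N)$. We can have $\Delta>b$ at a sample point only if $d$ gives its label probability below $e^{-b}$. The expected number of such points is at most $2(n+N)e^{-b}\to0$. Hence $\sup_\theta\{G(u_\theta)+H(\theta)/2\}\le O_P(L^4)$.

## 3 | SUMS OF EXPONENTIALS

The results in this section are deterministic. The first concerns identifiability.

**Lemma 5** *(a) Suppose that no two $e_{\phi_k}$ are proportional, that the $Q_k$ are polynomials, and that $\sum_kQ_ke_{\phi_k}=0$ on a set of positive measure. Then all $Q_k$ vanish.*

*(b) Let $p(1+\delta)$ be a mixture of at most $K_0$ components, with $\|\delta\|/\sqrt n$ sufficiently small. Then it has exactly $K_0$ components, and after relabelling, its parameter satisfies $|\xi-\xi^*|\le C\|\delta\|/\sqrt n$.*

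**Proof** (a) By analyticity the identity holds on $\mathbb R^m$. Discard the terms with $Q_k=0$ and suppose that some remain. Along a generic ray from the origin, the $Q_k$ are nonzero polynomials and the differences between exponents are non-constant polynomials. One term then dominates at infinity, which is a contradiction.

(b) Take any sequence of such mixtures with $\int(\delta^2\wedge1)p\to0$. Pass to a subsequence along which $\delta\to0$ almost everywhere, and each $\phi_k$ either converges or diverges with $\phi_k/|\phi_k|\to v$. In the second case $v^\top f\ne0$ almost everywhere, so $e_{\phi_k}$ tends to 0 or $\infty$ at almost every point. The value $\infty$ is excluded because the terms are positive and their sum converges. The limits of the convergent components thus add up to $p$, and by (a) they are the $K_0$ true components.

It remains to consider $\xi$ near $\xi^*$. There $\delta=(\xi-\xi^*)^\top s+O(|\xi-\xi^*|^2)$ uniformly on $B_0$, and the coordinates of $s$ are linearly independent on $B_0$ by (a).

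Next we show that a signed sum of exponentials cannot concentrate on a small set, however much cancellation occurs. Inequalities of this type for analytic families, and the use of ideals to prove them, go back to Fefferman and Narasimhan (1996) and Roytwarf and Yomdin (1997).

**Lemma 6** *For each $\varepsilon>0$ there is $c>0$ with the following property. Let $F=\sum_{k=1}^{2K}a_ke^{Q_k}$, where the $a_k$ are real and the $Q_k$ are polynomials of degree at most $\kappa$ with coefficients in $[-1,1]$. Then, with $B=B(0,1)$,*

$$\big|\{w\in B:|F(w)|<c\sup\nolimits_B|F|\}\big|\le\varepsilon.$$

**Proof** By homogeneity we may take $|a_k|\le1$. Then $F=F_\lambda$, where the vector $\lambda$ of all coefficients lies in a cube. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on the ball of radius 2 in $\mathbb C^m$. The map $\lambda\mapsto F_\lambda\in\mathcal H$ is entire. We claim that $\|F_\lambda\|_{\mathcal H}\le C\sup_B|F_\lambda|$ on the cube.

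Suppose instead that the ratio tends to infinity along $\lambda_i\to\lambda_0$. Consider the Noetherian local ring of holomorphic germs at $\lambda_0$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $\lambda\mapsto F_\lambda(w)$, $w\in B$.

Fix $\Lambda\in\mathcal H^*$ and $j\ge1$. The Taylor coefficients of $F_\lambda$ at $\lambda_0$ of order below $j$ span a finite-dimensional subspace of $\mathcal H$. Evaluations at points of $B$ separate the elements of $\mathcal H$, so on this subspace $\Lambda$ is a finite linear combination of them. Hence $\Lambda F_\lambda\in\mathfrak a+\mathfrak m^j$ for every $j$. Krull's intersection theorem gives $\Lambda F_\lambda\in\mathfrak a$, so that $|\Lambda F_\lambda|\le C_\Lambda\sup_B|F_\lambda|$ near $\lambda_0$. The sequence $F_{\lambda_i}/\sup_B|F_{\lambda_i}|$ is thus weakly bounded, and therefore bounded by the Banach–Steinhaus theorem. This contradiction proves the claim.

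By the claim and Montel's theorem, any sequence of functions $F/\sup_B|F|$ has a subsequence converging uniformly on $B$ to a nonzero analytic function. If the lemma failed for every $c$, some such limit would vanish on a set of measure at least $\varepsilon$, which is impossible.

We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a nonzero polynomial $Q$ of degree at most $\kappa$ and any ball $B$, it gives

$$\big|\{x\in B:|Q(x)|\le t\sup\nolimits_B|Q|\}\big|\le Ct^{1/\kappa}|B|.\tag{5}$$

**Definition** Put $a=\kappa\{m(\kappa+2)+21\}$ and fix $\alpha\ge\kappa$. A component is *coarse* if $|\phi_k|\le L^\alpha$, and *steep* if $|\phi_k|>L^{a\alpha}$. Let $\Theta_\alpha$ be the set of $\theta$ with $H(\theta)\le L^6$ whose components are all coarse or steep. For $\theta\in\Theta_\alpha$, write

$$u_\theta=\delta+g,\qquad\delta=\frac1p\sum_{\text{coarse}}e_{\phi_k}-1\ge-1,\qquad g=\frac1p\sum_{\text{steep}}e_{\phi_k}\ge0.$$

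Constants may now depend on $\alpha$. Let $r=L^{-(\kappa+1)\alpha}$ and let $z_1,\dots,z_\Gamma$ be a maximal $r$-separated subset of $B_n$. The *cells* $C_i=\mathcal X\cap B(z_i,r)$ cover $B_n$ with bounded overlap, and $\Gamma\le L^C$.

For coarse or true $\phi$, the polynomial $w\mapsto\phi^\top\{f(z_i+rw)-f(z_i)\}$ has coefficients of size at most $CL^{\alpha+\kappa-1}r\le1$. Consequently $p$ and $1+\delta$ vary by at most a constant factor on $B(z_i,r)$, and Lemma 6 applies to $p\delta$ on this ball after rescaling. Finally, define

$$T=\{x\in\mathcal X:|x|\le L+1,\ 1/n<g(x)<n+N\}.$$

**Lemma 7** *For $\theta\in\Theta_\alpha$, with $\delta_i=\sup_{C_i}|\delta|$, we have*

$$n\sum_i(\delta_i\wedge1)^2P(C_i)\le CL^6,\tag{6}$$

$$\|\delta\|+\|g\|\le CL^3,\qquad\|\delta1_{T\cap B_n}\|\le CL^{3-10\alpha},\tag{7}$$

$$\int(g\wedge1)\,p\le Cn^{-1/2}L^{3-10\alpha}.\tag{8}$$

**Proof** On $B(0,L+1)$ we have $|\log p|\le CL^\kappa$. At each point of $T$, the largest steep component therefore has $|\phi_k^\top f|\le CL^\kappa$. The supremum of $|\phi_k^\top f|$ over the ball is at least $c|\phi_k|$. By (5) and the choice of $a$,

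$$|T|\le CL^{m+1-a\alpha/\kappa}\le Cr^mL^{-20\alpha},\qquad\text{and so}\qquad P(T\cap C_i)\le CL^{-20\alpha}P(C_i).\tag{9}$$

By Lemma 6 and assumption 1, $|\delta|\ge c\delta_i$ on at least half of $C_i$ by volume. At least a quarter of $C_i$ remains after removing $T$. On this part either $g\le1/n$, or $g\ge n+N$ and hence $u_\theta\ge1$. In both cases $|u_\theta|\wedge1\ge c(\delta_i\wedge1)-1/n$. Integrating and summing over the cells gives (6), because $\|u_\theta\|^2\le CL^6$.

The bound on $\|\delta\|$ follows from (6) and (2), and that on $\|g\|$ from $g=u_\theta-\delta$. The second bound in (7) follows from (6) and (9).

For (8), split the integral over $\mathcal X\setminus B_n$, $\{g\le1/n\}$, $\{g\ge1\}$ and $T\cap B_n$. The first three contribute $O(L^6/n)$. By the Cauchy–Schwarz inequality the last contributes at most $P(T\cap B_n)^{1/2}\|g\|/\sqrt n$, and (9) applies.

## 4 | SURPLUS COMPONENTS

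We now compare the two ways of overfitting. The first lemma says that replacing all coarse components by the true ones loses very little, whatever the steep components are.

**Lemma 8** *We have $\sup_{\theta\in\Theta_\alpha}\{G(\delta+g)-G(g)\}\le O_P(\log^4L)$.*

**Proof** We begin by removing a non-random set. Let $\tau=\Gamma L^8$ and $E_i=C_i\cap\{d<1/\tau\}$. Let $E$ be the union of $\mathcal X\setminus B_n$ and those $E_i$ for which $nP(E_i)\le1/(\Gamma L)$. Then $nP(E)\to0$, so with high probability $E$ contains no $X_i$. By (4) and $\delta\ge-1$, a noise point in $E$ contributes at most $p/(\nu q)$ to $G(\delta+g)-G(g)$. The sum of these bounds has mean $nP(E)$. It therefore suffices to bound $S\Delta$, where

$$\Delta=\{\ell(\delta+g)-\ell(g)\}1_{\mathcal X\setminus E}.$$

We claim that

$$\min(1+\delta,1/d)\le\tau\quad\text{on }\mathcal X\setminus E.\tag{10}$$

A point violating (10) would lie in some $E_i$ with $nP(E_i)>1/(\Gamma L)$, and we would have $1+u_\theta\ge1+\delta\ge c\tau$ throughout $C_i$. On $E_i$ this gives

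$$d(\cdot\,;\theta)/d\ge\tfrac12\min(1+u_\theta,1/d)\ge c\tau.$$

Then $H(\theta)\ge c\tau/(\Gamma L)=cL^7$, contrary to $\theta\in\Theta_\alpha$.

When $y=1$ we have $e^\Delta\le\max(1,1+\delta)$ and $e^\Delta\le1/d$. When $y=0$ we have $e^\Delta\le1/(1-d)$. Thus $\Delta\le b:=\log\tau$ by (10), and $S\Delta\le S[\Delta]$. We now verify the two conditions of Lemma 3.

For the envelope, (6) gives $\delta_i\wedge1\le\varepsilon_i$, where $\varepsilon_i^2=CL^6/(nP(C_i))$. If $\varepsilon_i\le1/2$, then $|\Delta|\le C\omega\varepsilon_i$ on $C_i$ by (3). On the other cells we use $|[\Delta]|\le C\tau^2\omega$. This is clear for $y=1$. For $y=0$ it follows from (4) where $1+\delta\le\tau$, and from $b\le b\tau d$ where $1/d\le\tau$. Hence $|[\Delta]|\le C\tau^2\varepsilon_i\omega$ on every cell, which yields an envelope with

$$MF^2\le C\tau^4\sum_i\varepsilon_i^2\,nP(C_i)\le L^C.$$

For the other condition, let $\delta^-\le1$ be the negative part of $\delta$. Direct calculation using $Nqd=np(1-d)$ gives

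$$M(e^\Delta-1)=-n\int_{\mathcal X\setminus E}\frac{(1-d)\,\delta g\,p}{(1+g)\{1+d(\delta+g)\}}\le n\int_{B_n}\delta^-\min\Big\{(g\wedge1)p,\ \frac{\nu q}g\Big\},$$

where we used $1+d(\delta+g)\ge1-d+dg$. The sets $\{g\le1/n\}$ and $\{g\ge n+N\}$ contribute at most 1 each. The set $T$ contributes at most $\|\delta1_{T\cap B_n}\|\,\|g\|$, which tends to zero by (7).

Lemma 3 thus applies with $b\le C\log L$ and $R=L^C$.

A collapsed component gains far more. The construction below takes the best of polynomially many narrow bumps, an idea used by Fukumizu (2003) to bound likelihood ratios of neural networks from below.

**Lemma 9** *There is $\varepsilon>0$ for which the following holds with high probability. For every function $g\ge0$ with $\#\{i:g(X_i)>1\}\le n^{1/4}$, there is $\zeta$ such that $p\zeta$ has the form (1) and*

$$G(g+\zeta)\ge G(g)+\varepsilon L.$$

**Proof** Constants in this proof do not depend on $\varepsilon$. Define $\rho$ by $n\rho^m=\varepsilon L$, and choose at least $c\rho^{-m}$ points $w_j\in B_0$ which are $3\rho$-separated. The sets $V_j=\mathcal X\cap B(w_j,\rho)$ are disjoint, and $c\varepsilon L\le nP(V_j)\le C\varepsilon L$. Put

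$$\zeta_j=t\,(e_{\phi_1^*}/p)\exp(-|x-w_j|^2/\rho^2),$$

where the constant $t$ is large enough that $\zeta_j\ge1$ on $V_j$. Then $\sum_j\zeta_j\le C$. Since $p$ is bounded on $B(x_0,2)$ and $\zeta_j\le t\exp(-\rho^{-2})$ outside it, we also have $n\int\zeta_jp\le C_1\varepsilon L$.

Adding $\zeta_j$ to $g$ increases $\ell$ at every data point. At a data point in $V_j$ with $g\le1$, the increase is at least a constant $c_0>0$, because $\ell'\ge(1-d)/9$ on $[0,2]$. The total decrease at the noise points is at most the *cost* $\sum_ld(Z_l)\zeta_j(Z_l)$, whose mean is at most $C_1\varepsilon L$.

Call $V_j$ *rich* if it contains at least $k=\lceil(4C_1+1)\varepsilon L/c_0\rceil$ data points. This has probability at least

$$\{nP(V_j)/k\}^ke^{-2nP(V_j)}\ge e^{-C_2\varepsilon L}.$$

Take $\varepsilon=1/(2C_2)$, so that the expected number of rich sets is at least $c\sqrt n/L$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of this number is at most its mean. With high probability there are therefore $n'=\lceil n^{1/3}\rceil$ rich sets, and we select the first $n'$.

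The selection is independent of the noise. Conditionally on the data, the total cost of the selected sets has mean at most $n'C_1\varepsilon L$ and variance at most a constant times this. By Chebyshev's inequality it is at most $2n'C_1\varepsilon L$ with high probability. At least $n'/2$ rich sets then have cost at most $4C_1\varepsilon L$.

None of this involves $g$. Since $n'/2>n^{1/4}$, for any $g$ as in the statement one of these sets contains no data point with $g>1$. Its bump gains at least $c_0k-4C_1\varepsilon L\ge\varepsilon L$.

We also need a local expansion. Let $\gamma_k=e_{\phi_k^*}/p$. Let $\mathcal V$ be the finite-dimensional space spanned by the $\gamma_k$ times polynomials of degree at most $4\kappa$, with the $L^2(p)$ norm $|v|$. For $v,w\in\mathcal V$, put

$$\langle v,w\rangle_n=\int(1-d)\,vw\,p,\qquad U_n(v)=\frac{S\{(y-d)v\}}{\sqrt n},\qquad\mathcal Q_n(v)=U_n(v)-\tfrac12\langle v,v\rangle_n.$$

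The inner products $\langle\cdot,\cdot\rangle_n$ converge to a positive definite limit. The variable $U_n(v)$ has mean zero and variance

$$\langle v,v\rangle_n-(1+1/\nu)\langle v,1\rangle_n^2.\tag{11}$$

It is asymptotically normal by Lyapunov's theorem, since $n^{-2}M\{(y-d)^4v^4\}=O(1/n)$.

**Lemma 10** *We have $G(u)=\mathcal Q_n(v)+o_P(1)$, uniformly over $v\in\mathcal V$ and $u>-1$ such that $|v|\le L^5$, $|u-v/\sqrt n|\le n^{-9/8}$ on $B_n$, and $|u|\le Ce^{\eta|f|}$ on $\mathcal X$.*

**Proof** By (2), with high probability no data point lies outside $B_n$, and

$$\sum_{j:Z_j\notin B_n}\frac{e^{\eta|f|}p}{\nu q}(Z_j)=o_P(1).\tag{12}$$

By (4), the points outside $B_n$ thus contribute $o_P(1)$ to $G(u)$. On $B_n$ we have $|u|\le L^C/\sqrt n$, so (3) gives

$$\ell(u)=\frac{(y-d)v}{\sqrt n}-\frac{(y-d^2)v^2}{2n}+O(\omega n^{-9/8}).$$

The remainder is negligible because $S\omega=O_P(n)$. By (2), the sums of the first two terms may be extended to all sample points. The quadratic form $n^{-1}S\{(y-d^2)v^2\}$ has mean $\langle v,v\rangle_n$, and its coefficients in a fixed basis have variance $O(1/n)$. The result follows.

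**Proof of Theorem 1** Let $\alpha_0=\max(A,\kappa)$ and $\alpha_j=a^j\alpha_0$ for $0\le j\le K$. The $K+1$ intervals $(L^{\alpha_j},L^{a\alpha_j}]$ are disjoint, so one of them contains none of the $|\hat\phi_k|$.

Splitting $e_{\phi_1^*}$ into equal parts represents $p$ within $\Phi_n^K$. With high probability, therefore, $G(u_{\hat\theta_n})\ge-1$. By Proposition 4, $\hat\theta_n\in\Theta_\alpha$ for some $\alpha\in\{\alpha_0,\dots,\alpha_K\}$. We apply the preceding lemmas to these finitely many values simultaneously, and write $u_{\hat\theta_n}=\hat\delta+\hat g$.

Apply Lemma 2 to the classes $y(g\wedge1)^2$ and $\omega(g\wedge1)$, with $b=1$, $\sigma=CL^3$ and $R=n+N$. The deviations from the means are $O_P(L^4)$. So by (7) and (8), uniformly over $\Theta_\alpha$,

$$\#\{i:g(X_i)>1\}=O_P(L^6),\qquad S\{\omega(g\wedge1)\}=O_P(\sqrt n\,L^{3-10\alpha}).\tag{13}$$

Suppose that $\hat\theta_n$ has more than $K_0$ coarse components. By (13), Lemma 9 applies to $\hat g$ and supplies a bump $\zeta$. The mixture $p(1+\hat g+\zeta)$ consists of the true components, the steep components of $\hat\theta_n$ and one more. It has at most $K$ components, so it is represented in $\Phi_n^K$, after splitting $e_{\phi_1^*}$ if necessary. By Lemmas 8 and 9,

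$$G(\hat g+\zeta)\ge G(\hat g)+\varepsilon L\ge G(\hat\delta+\hat g)+\varepsilon L-O_P(\log^4L).$$

This contradicts the near-optimality of $\hat\theta_n$. Hence, with high probability, there are at most $K_0$ coarse components. By (7) and Lemma 5(b) there are exactly $K_0$, and after relabelling $|\hat\xi_n-\xi^*|\le CL^3/\sqrt n$. They are the $K_0$ components of smallest norm, so the labelling does not depend on $A$. All other components are steep, and (8) proves (ii).

For (i), let $\delta_h=p_{\xi^*+h/\sqrt n}/p-1$ for $|h|\le L^4$. On $B_n$ we have $|\delta_h|\le CL^{\kappa+4}/\sqrt n$, and (3) gives

$$|\ell(\delta_h+\hat g)-\ell(\hat g)-\ell(\delta_h)|=\Big|\int_0^{\delta_h}\{\ell'(t+\hat g)-\ell'(t)\}\,\mathrm dt\Big|\le C\omega|\delta_h|(\hat g\wedge1).$$

By (13), the sum of these terms over the sample points in $B_n$ is $O_P(L^{\kappa+7-10\alpha})=o_P(1)$. The remaining points are handled by (4) and (12). Now apply Lemma 10 to $\delta_h$, with $v=h^\top s+\sum_k\gamma_k(h_k^\top f)^2/(2\sqrt n)$. Uniformly in $|h|\le L^4$, we obtain

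$$G(\delta_h+\hat g)=G(\hat g)+h^\top U_n-\tfrac12h^\top I_nh+o_P(1).$$

By Lemma 5(a), $I_n$ has a positive definite limit, so $h_n=I_n^{-1}U_n=O_P(1)$. The mixture $p(1+\delta_{h_n}+\hat g)$ is represented in $\Phi_n^K$. Comparing it with $\hat\theta_n$ shows that $\hat h=\sqrt n(\hat\xi_n-\xi^*)$ satisfies $(\hat h-h_n)^\top I_n(\hat h-h_n)=o_P(1)$. This proves (i).

For (iii), $d\to0$ uniformly. Hence $I_n\to\int ss^\top p$, and a variance calculation gives

$$U_n=n^{-1/2}\sum_i\{s(X_i)-\mathbb Es(X_1)\}+o_P(1).$$

Near $\xi^*$, reparametrise smoothly as $p_\xi=e^t\pi_\beta$, where $\pi_\beta$ is the normalised mixture. Let $s_\beta$ be its score and $\mathcal I$ its Fisher information at the true value $\beta^*$. In these coordinates $s=(s_\beta,1)$ and $\int ss^\top p=\operatorname{diag}(\mathcal I,1)$. Part (i) and the delta method give

$$\sqrt n(\hat\beta-\beta^*)=\mathcal I^{-1}n^{-1/2}\sum_is_\beta(X_i)+o_P(1),\qquad\sqrt n\,\hat t=o_P(1),$$

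as required.

## 5 | COMPACT PARAMETER SPACES

A compact parameter space prevents components from collapsing. For Euclidean balls, as used by Christensen (n.d.), this has a polynomial cost. Write $\phi^\circ$ for $\phi$ with its first coordinate set to zero.

**Proposition 11** *Suppose that assumptions 1–5 hold with $K>K_0$. Let $\tilde\theta_n$ minimise $J_n$ subject to $|\phi_k|\le R_0$ for all $k$, where $R_0>\max_k|\phi_k^*|+\log(2K)$. Then for every sequence $\varepsilon_n\downarrow0$,*

$$\liminf_{n\to\infty}\mathbb P\Big(\max_{k\le K}\min_{l\le K_0}|\tilde\phi_k^\circ-\phi_l^{*\circ}|>\varepsilon_nn^{-1/4}\Big)\ge\frac12.$$

**Proof** Write $\tilde u=u_{\tilde\theta_n}$. Let $\mathcal T\subset\mathcal V$ be spanned by the coordinates of $s$, and put $\mathcal Q_n^*=\max_{\mathcal T}\mathcal Q_n$. Note that $1=\sum_k\gamma_k\in\mathcal T$.

Suppose that the displayed event fails. Then $1+\tilde u=\sum_kt_k\gamma_{l(k)}\exp(\chi_k^\top f)$, with bounded $t_k$ and $|\chi_k|\le\varepsilon_nn^{-1/4}$. Expanding to fourth order gives

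$$|\tilde u-(v_1+v_2)/\sqrt n|\le n^{-9/8}\quad\text{on }B_n,$$

where $v_1\in\mathcal T$, $v_2\in\mathcal V$ and $|v_2|\le C\varepsilon_n^2$. The function $\tilde u$ is uniformly bounded on $B_0$, and all norms on $\mathcal V$ are equivalent. Proposition 4 therefore gives $|v_1+v_2|\le CL^3$ with high probability. By Lemma 10, and after decomposing $v_2$ along $\mathcal T$ and its orthogonal complement for $\langle\cdot,\cdot\rangle_n$,

$$G(\tilde u)\le\mathcal Q_n^*+o_P(1).\tag{14}$$

For a lower bound, let $f_j$ have degree $\kappa$. By Lemma 5(a), $v_0=\gamma_1f_j^2$ is not in $\mathcal T$. Let $w_n$ be its component orthogonal to $\mathcal T$, so that $\langle w_n,w_n\rangle_n\to\sigma^2>0$. Fix $t>0$, and multiply the first component of $p_{\xi^*+h/\sqrt n}$ by $\cosh(\sqrt{2t}\,n^{-1/4}f_j)$. This splits it into two components. After further splitting into equal parts, we have a feasible mixture of order $K$.

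For $|h|\le L^4$, Lemma 10 shows that its gain is $\mathcal Q_n(h^\top s+tv_0)+o_P(1)$. Optimising over $h$,

$$G(\tilde u)\ge\mathcal Q_n^*+tU_n(w_n)-t^2\sigma^2/2+o_P(1).$$

By (11), $U_n(w_n)$ is asymptotically normal with variance $\sigma^2$. Comparing with (14), the upper limit of the probability that the event fails is at most the probability that a standard normal variable lies below $t\sigma/2$. Now let $t\downarrow0$.

## 6 | MAXIMUM LIKELIHOOD FOR GAUSSIAN MIXTURES

Contrastive learning approaches maximum likelihood as the noise sample grows (Gutmann and Hyvärinen, 2012; Riou-Durand and Chopin, 2018). Since Theorem 1 allows $N$ to be any power of $n$, it also yields a result which makes no reference to noise.

**Proposition 12** *Let $p$ be a mixture of $K_0$ distinct nonsingular Gaussians on $\mathbb R^m$ with positive weights. Fix $K\ge K_0$ and $A>2/m$. Maximise the likelihood over mixtures of $K$ Gaussians with positive weights and all covariance eigenvalues at least $n^{-A}$. After relabelling, the weights, means and covariances of the first $K_0$ components are asymptotically efficient for the model of order $K_0$. The remaining components have total weight $o_P(n^{-1/2})$.*

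**Proof** Consider one EM step from any candidate. For each component, the unique optimal update is a weighted sample mean, together with the weighted sample covariance with its eigenvalues raised to the floor. The step does not lower the likelihood, and raises it strictly if it changes a component. It follows that the maximum is attained, since zero weights can be removed by splitting another component. It also follows that, when $\max_i|X_i|\le L$, every maximiser has means of norm at most $L$ and eigenvalues at most $4L^2$.

Let $f$ list the monomials of degree at most two. Let $\Phi_n$ parametrise the multiples of Gaussian densities with mass at most $n$, mean of norm at most $n$, and eigenvalues in $[n^{-A},n]$. These sets are admissible because $A>2/m$. With high probability the maximum likelihood estimator lies in $\Phi_n^K$. It then maximises

$$\mathcal L_n(\theta)=\sum_i\log p_\theta(X_i)-n\int p_\theta$$

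over this set, because the best rescaling of any $p_\theta$ has integral one.

Introduce auxiliary noise with $q(x)\propto(1+|x|)^{-m-1}$. There is a constant $C_3$, independent of $N$, such that $p_\theta/q\le n^{C_3}$ on $\Phi_n^K$. We have

$$nJ_n(\theta)+\mathcal L_n(\theta)-\sum_i\log\{\nu q(X_i)\}=S\log\Big(1+\frac{p_\theta}{\nu q}\Big)-n\int p_\theta.$$

On the right, the data points contribute at most $n^{C_3+1}/\nu$. Linearising the logarithm at the noise points costs at most $n^{2C_3+1}/\nu$. What remains is $\nu^{-1}\sum_j(p_\theta/q)(Z_j)-n\int p_\theta$, which by Lemma 2 is uniformly $O_P(n^{C_3+1}N^{-1/2}\log N)$.

All three terms vanish if $N$ is a sufficiently large power of $n$. The maximum likelihood estimator then minimises $J_n$ over $\Phi_n^K$ up to $o_P(1/n)$, and Theorem 1(iii) applies. Its total mass is one, so the surplus weight is $1-\int p_{\hat\xi_n}=o_P(n^{-1/2})$.

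## 7 | DISCUSSION

For mixtures of polynomial exponential families, compactness is not needed for consistency, and imposing it can destroy the parametric rate. Collapsing components, usually regarded as a defect of mixture fitting, are what allows the unpenalised estimator to find the true order.

The results have some limitations. They hold for fixed $p$ and $K$, and are not uniform near mixtures of lower order, where the minimax rates are slower (Heinrich and Kahn, 2018). They concern global minimisers, and do not show that a local search finds one. The proof compares $\log n$ with a power of $\log\log n$, so it gives little guidance at moderate sample sizes.

Finally, we used the positivity of the components and the polynomial form of $f$. Whether a similar result holds for pretrained features, or for neural network discriminators whose units can cancel one another, remains open.
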